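# EXACT SOLVABILITY CONDITIONS AND PROJECTION METHODS FOR QUASI-VARIATIONAL SYSTEMS SPECIFIED BY MONOTONICITY AND LIPSCHITZ CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract-** We study systems of quasi-variational inequalities in Hilbert space in which finitely many projections and independently chosen Lipschitz operators are coupled by scalar coefficients. The operators are restricted only by constants of Lipschitz continuity, strong monotonicity or cocoercivity. To the coefficients and constants we attach an index $\mu$, computable by semidefinite programming. The system is solvable for all data if and only if $\mu<1$, and then an explicit projection method converges linearly. Call the data bounded if the sets are bounded and the operators stay at bounded distance from fixed multiples of the identity that satisfy the restrictions strictly. In infinite dimension, the system is solvable for all bounded data if and only if $\mu\le1$, and then residual $\epsilon$ costs $O(\epsilon^{-1}\log\epsilon^{-1})$ evaluations. If $\mu>1$ while the projections alone have index at most 1, some bounded data in infinite dimension admit no approximate solutions, and in dimension $k$ a fixed accuracy costs $2^{\Omega(k)}$ evaluations.

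**Key words -** Quasi-variational inequality, Projection method, Necessary and sufficient condition, Linear matrix inequality, Oracle complexity.

## 1. INTRODUCTION

Many existence theorems for generalized quasi-variational inequalities follow one pattern. The problem is rewritten with a projection, each operator is assigned constants, and an inequality between the constants makes some iteration contract. Examples are Noor and Oettli [11], Nesterov and Scrimali [10], and Salahuddin [15], whose mixed multivalued problem with eleven constants is our starting point. These inequalities are sufficient conditions, as are the recent matrix conditions of Qu, Wu and Chaffey [12]. Wachsmuth [17] obtained sharp conditions for the basic moving set problem. We know of no necessary and sufficient condition for general systems.

In this paper we determine exactly which constants guarantee a solution, for arbitrary data (Theorem 2.1) and for bounded data (Theorem 2.3). Whenever a solution is guaranteed, projection methods approximately solve the problem at a cost independent of the dimension. Beyond the threshold, under a condition on the projections, the problem is as hard as an arbitrary Lipschitz fixed point problem (Theorem 2.2).

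The algebra behind Theorem 2.1 comes from robust control. We use the loop transformation of Zames [18] and diagonal scalings as in Doyle [4]. Megretski and Treil [8] and Shamma [16] proved such scalings exact for robust stability, and Lessard, Recht and Packard [5] used related certificates for algorithms. Those converse theorems produce a destabilizing perturbation. This does not give nonexistence for bounded data, where Brouwer's theorem provides a solution in every finite dimension. Our main contributions are therefore Theorems 2.2 and 2.3.

All Hilbert spaces are real, and $\mathrm{Proj}_K$ is the projection onto a nonempty closed convex set $K$. As a model, given $g,m,N,S:H\to H$, consider finding $u$ with $g(u)\in K(u)=m(u)+K$ and

$$\langle N(u)+S(u),\,v-g(u)\rangle\ge0\quad\text{for all }v\in K(u).\tag{1.1}$$

Fix numbers $g_0,N_0>0$. Let $y_1,\dots,y_4$ be the values at $u$ of $g-g_0I$, $m$, $N-N_0I$ and $S$, and let $y_5=g(u)-m(u)$. Then (1.1) says that $y_5=\mathrm{Proj}_K(x_5)$, where

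$$x_1=\dots=x_4=u=(y_5+y_2-y_1)/g_0,\qquad x_5=y_5-N_0u-y_3-y_4.\tag{1.2}$$

The argument of every operator is thus a linear combination of the values. Our general problem is to find $x\in H^n$ such that

$$x=AT(x)+h,\qquad T(x)=(T_1(x_1),\dots,T_n(x_n)),\tag{1.3}$$

where $A$ is a real $n\times n$ matrix. An *$\epsilon$-solution* is a point with $\|x-AT(x)-h\|\le\epsilon$.

**Definition 1.1-** A *scheme* $\Sigma$ consists of $A$, a set $P\subset\{1,\dots,n\}$, and for each block $i$ a finite family of forms

$$q(x,y)=a\|x\|^2+2b\langle x,y\rangle-c\|y\|^2.$$

For $i\in P$ the only form is $\langle x-y,y\rangle$. For $i\notin P$ every form has $a>0$ and $c\ge0$, and at least one has $c>0$. A pair $(x,y)$ is *$i$-admissible* if all forms of block $i$ are nonnegative on it.

An *instance* on $H$ consists of $h\in H^n$, projections $T_i=\mathrm{Proj}_{K_i}$ for $i\in P$, and, for $i\notin P$, mappings $T_i$ whose increments $(x-x',T_ix-T_ix')$ are all $i$-admissible. It is *bounded* if every $T_i$ has bounded range.

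Lipschitz continuity, strong monotonicity and cocoercivity take this form after subtracting a multiple of the identity that satisfies them strictly, as in (1.2). Conditions that are not convex in $y$, such as relaxed cocoercivity, are not covered. The converse results treat the operators in different blocks as independent.

Increments of projections are admissible, and the zero operator is allowed in every block. There are $\varrho>0$ and $\Gamma\ge1$ such that

$$\begin{gathered}\{y:(x,y)\text{ is }i\text{-admissible}\}\text{ is convex, contains }0,\text{ and lies in the ball of radius }\Gamma\|x\|;\\ \text{for }i\notin P\text{ it contains the ball of radius }\varrho\|x\|.\end{gathered}\tag{1.4}$$

**Definition 1.2-** The *index* $\mu=\mu(\Sigma)$ is the largest $s\ge0$ for which there are vectors $y_1,\dots,y_n\in\mathbb R^n$, not all zero, such that every pair $((Ay)_i,sy_i)$ is $i$-admissible.

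For fixed $s$ these conditions are linear in the Gram matrix of the $y_i$, whose trace may be taken to be 1. By compactness and (1.4), the feasible $s$ form a bounded interval $[0,\mu]$. Hence $\mu$ is found by bisection on a semidefinite program.

Let $\Sigma_J$ be the scheme obtained by keeping only the blocks in $J$, with index 0 if $J$ is empty. Extending $y$ by zero gives $\mu(\Sigma_J)\le\mu(\Sigma)$. For $i\in P$ we have $\mu(\Sigma_{\{i\}})=\max(A_{ii},0)$. Replacing $A$ by $tA$, with $t>0$, multiplies the index by $t$.

We first quote two known results.

**Lemma 1.1 [3, 6]-** Let $F:H\to H$ be nonexpansive. If $I-F$ tends to zero along a bounded sequence, then $F$ has a fixed point $z^*$. In that case the iterates $z_{k+1}=(z_0+(k+1)Fz_k)/(k+2)$ satisfy $\|z_k-Fz_k\|\le2\|z_0-z^*\|/(k+1)$.

**Lemma 1.2-** There are constants $\Lambda$ and $\epsilon_0\in(0,1)$ such that the following holds for $\Lambda$-Lipschitz mappings $f$ of a Hilbert space $E$ into its ball of radius $1/2$.

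(a) [2] If $\dim E=\infty$, some such $f$ has $\|z-f(z)\|>\epsilon_0$ for all $z$.

(b) [14, 1] If $E=\mathbb R^k$, every deterministic or bounded-error randomized algorithm that finds $z$ with $\|z-f(z)\|\le\epsilon_0$ needs $2^{\Omega(k)}$ evaluations of $f$ in the worst case.

The cited results concern self-mappings of a ball or of a cube with the normalized Euclidean norm. Rescaling and composing with the projection onto that set gives this form.

We now construct certificates. Below, $Q_i$ denotes a nonnegative combination of the forms of block $i$, with coefficients $a_i,b_i,c_i$. Put

$$\Phi_J(y)=\sum_{i\in J}Q_i((Ay)_i,y_i),\qquad\Phi=\Phi_{\{1,\dots,n\}}.$$

An inequality between such quadratic forms on $\mathbb R^n$ extends to $H^n$ by summing over an orthonormal basis.

**Lemma 1.3-** (a) If $\mu<1$, there are $Q_i$ with all $c_i>0$ such that $\Phi$ is negative definite.

(b) If $\mu\le1$, there are a nonempty set $J$ and forms $Q_i$ with $(b_i,c_i)\ne(0,0)$, $i\in J$, such that $\Phi_J\le0$ and $A_{ij}=0$ for $i\in J$, $j\notin J$.

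**Proof-** List the values of all forms at the pairs $((Ay)_i,y_i)$. This list is a linear function of the Gram matrix.

(a) The lists from Gram matrices of trace 1 form a compact convex set that misses the closed positive orthant. Strict separation gives nonnegative weights making $\Phi$ negative definite. Increase all weights slightly to obtain $c_i>0$.

(b) If row $i$ of $A$ vanishes, take $J=\{i\}$ and a form with $c>0$. Suppose no row vanishes. No list is strictly positive, since otherwise some $s>1$ would be feasible. Separation gives nonnegative weights, not all zero, with $\Phi\le0$.

Let $J=\{i:(b_i,c_i)\ne(0,0)\}$. The other $Q_i$ equal $a_i\|x\|^2\ge0$, so $\Phi_J\le0$. If $J$ were empty, some $a_i$ would be positive and row $i$ would vanish. Thus $J\neq\emptyset$.

For $j\notin J$, the coordinate vector $e_j$ gives $0\ge\Phi_J(e_j)=\sum_{i\in J}a_iA_{ij}^2$. Hence $a_iA_{ij}=0$ for $i\in J$, and $e_j$ lies in the kernel of the semidefinite form $\Phi_J$. Pairing it with $e_i$, $i\in J$, gives $b_iA_{ij}=0$. Since $a_i>0$ on $J\setminus P$ and $b_i>0$ on $J\cap P$, we get $A_{ij}=0$. ∎

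**Lemma 1.4-** Suppose that $c_i>0$ and $\omega_i=a_i+b_i^2/c_i>0$ for all $i$, and that $\Phi\le0$. Put $D=\mathrm{diag}(b_i/c_i)$ and $|x|^2=\sum\omega_i\|x_i\|^2$. Then $I-AD$ is invertible. If each $Q_i$ is nonnegative on the increments of $T_i$, then

$$F(x)=x-(I-AD)^{-1}(x-AT(x)-h)\tag{1.5}$$

is nonexpansive for $|\cdot|$. If $\Phi$ is negative definite, $F$ is a contraction with a constant independent of the instance.

**Proof-** We have $Q_i(x,y)=\omega_i\|x\|^2-c_i\|y-D_{ii}x\|^2$. If $x=ADx$, then $|x|^2=\Phi(Dx)\le0$, so $x=0$.

Let $\Delta x,\Delta y,\Delta F$ be corresponding increments of $x$, $T(x)$ and $F(x)$. Put $v=\Delta y-D\Delta x$ and $w=D\Delta F+v$. Then $\sum c_i\|v_i\|^2\le|\Delta x|^2$, and (1.5) gives $Aw=\Delta F$. Therefore

$$|\Delta F|^2-|\Delta x|^2\le|\Delta F|^2-\sum c_i\|v_i\|^2=\Phi(w)\le-\gamma|\Delta F|^2.\tag{1.6}$$

Here $\gamma=0$ in general, and a fixed $\gamma>0$ can be used when $\Phi$ is negative definite. ∎

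The remaining lemmas serve the converses. Call an instance *damped* if for $i\in P$ we allow $T_i(x)=\mathrm{Proj}_{K_i}(t_ix)$ with $0<t_i\le1$. Damping can be reproduced by a curved convex set.

**Lemma 1.5-** Suppose $A_{ii}\le1$ for $i\in P$. For every damped instance on $H$ there is an instance on $H\oplus\mathbb R^P$ whose solutions yield solutions of the damped one. If the damped instance is bounded, so is the new one. In that case each $\epsilon$-solution with $\epsilon<1$ yields a $C\epsilon$-solution, where $C$ depends only on the $t_i$ and on bounds for the $K_i$.

**Proof-** For $i\in P$ put $M_i=1-A_{ii}$ and $\nu_i=1/t_i-1$. Define $\psi_i\ge0$ by $2\psi_i(y)+M_i\psi_i(y)^2=\nu_i\|y\|^2$. Thus $\psi_i=\nu_i\|y\|^2/2$ if $M_i=0$, and $\psi_i=(\sqrt{1+M_i\nu_i\|y\|^2}-1)/M_i$ otherwise. This function is smooth and convex, and

$$(1+M_i\psi_i(y))\nabla\psi_i(y)=\nu_iy.$$

Replace $h_i$ by $h_i-e_i$ and $K_i$ by

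$$K_i'=\{y+\sigma e_i:\ y\in K_i,\ \psi_i(y)\le\sigma\le\sup\nolimits_{K_i}\psi_i\}.$$

Let the other operators ignore the new coordinates and take values in $H$. They remain admissible because $a\ge0$.

Take an $\epsilon$-solution with $0\le\epsilon<1$. Let $x$ be its $H$-part and $y_i+\sigma_ie_i$ the value of the $i$-th projection. The $e_i$-coordinate of the argument of that projection is $A_{ii}\sigma_i-1+r_i$, with $|r_i|\le\epsilon$. Hence

$$\langle x_i-y_i,v-y_i\rangle\le(1+M_i\sigma_i-r_i)(\sigma-\sigma_i)\quad\text{for all }v+\sigma e_i\in K_i'.$$

The factor $1+M_i\sigma_i-r_i$ is positive, so taking $v=y_i$ shows that $\sigma_i=\psi_i(y_i)$. Next take $\sigma=\psi_i(v)$ and let $v\to y_i$ along segments in $K_i$. This shows that $x_i+r_i\nabla\psi_i(y_i)-y_i/t_i$ is normal to $K_i$ at $y_i$, that is,

$$y_i=\mathrm{Proj}_{K_i}\big(t_i(x_i+r_i\nabla\psi_i(y_i))\big).$$

Replace $x_i$ by $x_i+r_i\nabla\psi_i(y_i)$. The change has norm at most $\epsilon\nu_i\|y_i\|$, which proves both assertions. ∎

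Put $d=2n$. Real $d\times d$ matrices act on $E^d$ for every Hilbert space $E$.

**Lemma 1.6-** Let $1\le s\le\mu$. There are $d\times d$ matrices $L_i$ such that $I-A\,\mathrm{diag}(L_i)$ is singular and:

(a) for $i\notin P$, all pairs $(v,sL_iv)$ with $v\in E^d$ are $i$-admissible;

(b) for $i\in P$, $L_i=t_iv_iv_i^{\mathsf T}$ with $\|v_i\|=1$ and $0\le t_i\le1/s$.

Suppose $s>1$, and put

$$\vartheta=\frac{(1-1/s)\varrho}{2\Gamma},\qquad\theta_R(r)=\min\{1,\max\{0,1-\vartheta\log(r/R)\}\}.$$

For any $L_i$ satisfying (a), any $R>0$ and any $\Gamma\vartheta$-Lipschitz mapping $W$, the increments of $\theta_R(\|x\|)L_ix+W(x)$ are $i$-admissible.

**Proof-** Take $y$ as in Definition 1.2, regarded in $(\mathbb R^d)^n$, and put $x=Ay$. If $y_i=0$, let $L_i=0$. Otherwise $x_i\ne0$.

For $i\in P$ take $v_i=y_i/\|y_i\|$ and $t_i=\|y_i\|^2/\langle x_i,y_i\rangle\le1/s$. For $i\notin P$ write $y_i=\alpha x_i+\beta Ux_i$ with $U$ orthogonal and skew, which is possible because $d$ is even. Put $L_i=\alpha I+\beta U$. The Gram matrix of $(v,L_iv)$ is a nonnegative multiple of that of $(x_i,y_i)$, so (a) holds. In all cases $L_ix_i=y_i$, so $x$ is a nonzero null vector.

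For $0<\|x'\|\le\|x\|$ we have

$$|\theta_R(\|x\|)-\theta_R(\|x'\|)|\,\|x'\|\le\vartheta\|x'\|\log(\|x\|/\|x'\|)\le\vartheta\|x-x'\|.$$

So every increment of the stated mapping is $\tau L_i\Delta x+w$, with $\tau\in[0,1]$ and $\|w\|\le(1-1/s)\varrho\|\Delta x\|$. This is a convex combination of $\tau sL_i\Delta x$ and a vector of norm at most $\varrho\|\Delta x\|$. Now apply (1.4). ∎

The next lemma reduces a scheme to one block while keeping all operators bounded.

**Lemma 1.7-** Let $1<s\le\mu$ and $A_{ii}\le1$ for $i\in P$. After renumbering the blocks, there are matrices $G,L_1$ and a constant $C_0$ with the following properties.

(a) $L_1$ satisfies (a) or (b) of Lemma 1.6, according to the type of block 1. The matrix $I-\tau GL_1$ is singular for $\tau=1$ and invertible for $0\le\tau<1$.

(b) Any $h_1\in E^d$ and any allowed $T_1$ with bounded range can be completed to a bounded damped instance whose $\epsilon$-solutions, $\epsilon\le1$, satisfy

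$$\|x_1-GT_1(x_1)-h_1\|\le C_0\epsilon.$$

The added data depend on $T_1$ and $h_1$ only through upper bounds for their norms.

(c) If $\mu(\Sigma_P)\le1$, we can arrange that $1\notin P$.

**Proof-** Take the matrices of Lemma 1.6. Among the $\tau\in[0,1]^n$ for which $I-A\,\mathrm{diag}(\tau_iL_i)$ is singular, choose one with least sum, and replace each $L_i$ by $\tau_iL_i$. The conclusions of Lemma 1.6 persist.

Some $L_i$ is nonzero. If all the nonzero ones belong to $P$, a null vector $x$ gives a nonzero $y=(L_ix_i)$ showing that $\mu(\Sigma_P)\ge s$. So we may number the blocks so that $L_1\ne0$ and (c) holds. By minimality,

$$I-A\,\mathrm{diag}(\tau_iL_i)\ \text{ is invertible whenever }\tau\in[0,1]^n\text{ and }\tau_1<1.\tag{1.7}$$

For $j\ne1$ put $h_j=0$. If $j\notin P$, put $T_j(x)=\theta_R(\|x\|)L_jx$. If $j\in P$, put $T_j(x)=\mathrm{Proj}_{K_j}(t_jx)$, where $K_j$ is the ball of radius $R$ in the range of $L_j$; when $L_j=0$ this is the projection onto $\{0\}$. These operators have bounded range. In both cases $T_j(x)=\tau_jL_jx$ with $\tau_j\in[0,1]$, and $\tau_j=1$ when $\|x\|\le R$.

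If $x$ has residual $e$ with $\|e\|\le1$, and $y_1=T_1(x_1)$, then

$$\big(I-A\,\mathrm{diag}(0,\tau_2L_2,\dots,\tau_nL_n)\big)x=(A_{i1}y_1)_i+h+e.$$

By (1.7) and compactness, the inverses of these matrices are uniformly bounded. Thus $\|x\|$ has a bound independent of $R$. Choose $R$ larger than this bound. Then $\tau_2=\dots=\tau_n=1$, and solving for $x_1$ gives $x_1=Gy_1+h_1+e'$, with a fixed matrix $G$ and $\|e'\|\le C_0\|e\|$. This proves (b).

The same elimination shows that $I-\tau GL_1$ is singular exactly when $I-A\,\mathrm{diag}(\tau L_1,L_2,\dots,L_n)$ is singular. This proves (a). ∎

**Lemma 1.8-** If $\dim E=\infty$ and $\lambda>1$, there are $h_0\in E$ and a bounded closed convex set $K_0\subset E$ such that $w=\mathrm{Proj}_{K_0}(\lambda w+h_0)$ has no solution.

**Proof-** In a copy of $\ell_2$ take

$$K_0=\Big\{w:w_k\ge0,\ \sum_{k\ge1}(1+1/k)w_k^2\le1\Big\},\qquad h_0=(\lambda-1)(4^{-k})_k.$$

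At a solution, the vector $(w_k+4^{-k})_k$ is normal to $K_0$. Since $0$ is interior to the ellipsoid, there is a multiplier $\nu\ge0$, zero unless the quadratic constraint is active, such that

$$w_k+4^{-k}\le\nu(1+1/k)w_k,$$

with equality when $w_k>0$. Hence every $w_k$ is positive and $\nu(1+1/k)>1$ for all $k$. So $\nu\ge1$ and the constraint is active. But the equalities give $w_k\le k4^{-k}$, and $2\sum k^216^{-k}<1$, a contradiction. ∎

## 2. MAIN RESULTS

We now give the projection method and identify the schemes for which a solution is guaranteed.

**Algorithm 2.1-** For $\mu<1$, take the forms of Lemma 1.3(a) and put $D=\mathrm{diag}(b_i/c_i)$. From any $x^0\in H^n$ compute

$$y^k=T(x^k),\qquad x^{k+1}=x^k-(I-AD)^{-1}(x^k-Ay^k-h).$$

Each step evaluates every operator once. The only inverse is that of a fixed $n\times n$ matrix.

**Theorem 2.1-** For every scheme the following are equivalent:

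(i) $\mu<1$;

(ii) every instance has a solution;

(iii) every finite-dimensional instance has a solution.

In this case the solution is unique, and Algorithm 2.1 converges to it linearly, at a rate independent of the instance.

**Proof-** Lemmas 1.3(a) and 1.4 show that (i) implies (ii) and the last assertion. Clearly (ii) implies (iii).

Suppose $\mu\ge1$. If $A_{ii}>1$ for some $i\in P$, take $H=\mathbb R$, $K_i=[0,\infty)$, $h_i=1$, and all other operators zero. The equation $x_i=A_{ii}\max(x_i,0)+1$ has no solution. Otherwise use Lemma 1.6 with $s=1$, and choose $h$ outside the range of $I-A\,\mathrm{diag}(L_i)$. The operators $T_i=L_i$ form an unsolvable damped instance on $\mathbb R^d$. By Lemma 1.5, (iii) fails. ∎

**Remark 2.1-** For $\mu<1$, existence and linear convergence extend to multivalued $T_i$, $i\notin P$, with nonempty closed values. We require that for all $x,x'$ and $y\in T_i(x)$, some $y'\in T_i(x')$ makes $(x-x',y-y')$ admissible. Following Nadler [9], choose $y^{k+1}$ in this way from $y^k$. By (1.6) and (1.4), $x^k$ and $y^k$ converge geometrically, say to $x^*$ and $y^*$. Since $\mathrm{dist}(y_i^k,T_i(x_i^*))\le\Gamma\|x_i^k-x_i^*\|$, we have $y^*\in T(x^*)$ and $x^*=Ay^*+h$. Hausdorff-Lipschitz mappings are included, because $\Phi$ stays negative definite when their constants are slightly increased.

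**Theorem 2.2-** Suppose $\mu(\Sigma)>1$ and $\mu(\Sigma_P)\le1$. There are $\epsilon,R^*>0$, depending only on $\Sigma$, such that the following holds for instances whose operators have ranges in the ball of radius $R^*$.

(a) On every infinite-dimensional Hilbert space, some such instance has no $\epsilon$-solution.

(b) On $\mathbb R^k$ all such instances are solvable, but finding an $\epsilon$-solution needs $2^{\Omega(k)}$ evaluations in the worst case, even for bounded-error randomized algorithms.

**Proof-** The second hypothesis gives $A_{ii}\le1$ on $P$. Apply Lemma 1.7 with $1\notin P$, and choose a unit row vector $\ell$ with $\ell GL_1=\ell$.

Let $f:E\to E$ be any mapping of the class in Lemma 1.2. Let $\pi$ be the projection onto the unit ball of $E$, and put

$$V=\pi-f,\qquad\sigma=\frac{\vartheta}{1+\Lambda},\qquad\zeta=\frac{\sigma\epsilon_0}{4}.$$

With $R$ to be chosen, define on $E^d$

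$$T_1(x)=\theta_R(\|x\|)L_1x-\sigma L_1\ell^{\mathsf T}V(\ell x).$$

This operator has bounded range and is admissible by Lemma 1.6. Complete it by Lemma 1.7(b), with $h_1=0$.

Consider an $\epsilon_1$-solution, where $\epsilon_1=\min(1,\zeta/C_0)$. Put $\tau=\theta_R(\|x_1\|)$ and $z=\ell x_1\in E$. There is $e$ with $\|e\|\le\zeta$ such that

$$(I-\tau GL_1)x_1=e-\sigma GL_1\ell^{\mathsf T}V(z).\tag{2.1}$$

Since $\|V\|\le3/2$, the right side has a fixed bound. The inverses of $I-\tau GL_1$ are uniformly bounded for $0\le\tau\le1-\zeta$. For such $\tau$, (2.1) therefore bounds $\|x_1\|$ independently of $R$, $E$ and $f$. Choose $R$ above this bound. Then $\tau\le1-\zeta$ would imply $\|x_1\|\le R$ and hence $\tau=1$. Consequently $1-\tau<\zeta$.

Applying $\ell$ to (2.1) gives

$$(1-\tau)z+\sigma V(z)=\ell e.\tag{2.2}$$

If $\|z\|\ge1$, the inner product of (2.2) with $z/\|z\|$ gives $\sigma/2\le\zeta$, which is false. Thus $\|z\|<1$ and $V(z)=z-f(z)$. Now (2.2) yields

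$$\|z-f(z)\|\le2\zeta/\sigma<\epsilon_0.$$

Finally remove the damping by Lemma 1.5. We obtain an instance on $E^d\oplus\mathbb R^P$ in which every $\epsilon$-solution gives, through $z=\ell x_1$, an $\epsilon_0$-fixed point of $f$. Both $\epsilon$ and the bound $R^*$ are independent of $E$ and $f$.

If $\dim E=\infty$, then $E^d\oplus\mathbb R^P$ is isometric to $E$, so Lemma 1.2(a) proves (a).

In (b), solvability follows from Brouwer's theorem. Take $\dim E=\lfloor(k-|P|)/d\rfloor$ and let the operators ignore unused coordinates. One evaluation of $T_1$ costs one evaluation of $f$, and the other data do not depend on $f$. Lemma 1.2(b) gives the lower bound. ∎

**Theorem 2.3-** Let $\Sigma$ be any scheme and $H$ an infinite-dimensional Hilbert space. Every bounded instance on $H$ has a solution if and only if $\mu\le1$.

If $\mu\le1$, bounded instances are solvable on every Hilbert space. If their operators have ranges in the ball of radius $R$ and $0<\epsilon\le R/2$, an $\epsilon$-solution can be computed with at most $C(R/\epsilon)\log(R/\epsilon)$ evaluations, where $C$ depends only on $\Sigma$.

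**Proof-** Let $\mu\le1$, and take $J$ from Lemma 1.3(b). The equations numbered by $J$ involve only $x_J$. Once they are solved, exactly or approximately, the values $T_i(x_i)$, $i\in J$, enter the other equations as constants. The remaining scheme again has index at most 1. By induction it suffices to treat the subsystem $J$, so we assume that $J$ contains all blocks.

Some $c_i$ may vanish. For such $i$ we have $i\notin P$ and $b_i\ne0$. Choose $\lambda_i$ with

$$|\lambda_i|\Gamma\le1/2,\qquad2b_i\lambda_i-a_i\lambda_i^2>0.$$

For the other blocks put $\lambda_i=0$. Let $\widetilde T_i(z)$ be the unique solution of the contraction equation $y=T_i(z-\lambda_iy)$. The substitution $z_i=x_i+\lambda_iT_i(x_i)$ turns (1.3) into

$$z=\widetilde A\,\widetilde T(z)+h,\qquad\widetilde A=A+\mathrm{diag}(\lambda_i),$$

and preserves ranges and residuals.

The forms $Q_i(z-\lambda_iy,y)$ are nonnegative on the increments of $\widetilde T_i$ and give the same $\Phi\le0$. Their last coefficients are $c_i+2b_i\lambda_i-a_i\lambda_i^2>0$. Their $\omega_i$ are positive, since $a_i$ is unchanged and the projection blocks are untouched. By Lemma 1.4, the mapping $F$ of the transformed problem is nonexpansive.

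For $0<t<1$, Theorem 2.1 gives a solution of $x=tAT(x)+h$. As $t\to1$ these points stay bounded, and their residuals in (1.3) tend to zero. Lemma 1.1 now gives a fixed point $z^*$ of $F$, and hence a solution.

We have $\|z^*-h\|=O(R)$. Starting at $z_0=h$, the iteration of Lemma 1.1 reaches residual $\epsilon/2$ in $k=O(R/\epsilon)$ steps. By nonexpansiveness, errors in evaluating $F$ accumulate at most additively. So it suffices to evaluate $\widetilde T$ to within a small multiple of $\epsilon/k$, which takes $O(\log(R/\epsilon))$ contraction steps starting from $0$. If $\widetilde y$ is the computed value at the last iterate $z$, then $x_i=z_i-\lambda_i\widetilde y_i$ is an $\epsilon$-solution by Lipschitz continuity.

Conversely, let $\mu>1$. If $\mu(\Sigma_P)\le1$, apply Theorem 2.2(a). Otherwise set the operators outside $P$ equal to zero and work with $\Sigma_P$. If some $A_{ii}>1$, set the remaining operators to zero as well and apply Lemma 1.8 with $\lambda=A_{ii}$.

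If all $A_{ii}\le1$, apply Lemma 1.7 to $\Sigma_P$ with $E=H$. Now $L_1=t_1vv^{\mathsf T}$ with $0<t_1<1$, and singularity of $I-GL_1$ gives

$$\lambda:=v^{\mathsf T}Gv=1/t_1>1.$$

Take $K_0$ and $h_0$ from Lemma 1.8. Let $T_1$ be the projection onto $v\otimes K_0$, and let $h_1=v\otimes h_0$. At a solution of the completed instance we would have $T_1(x_1)=v\otimes w$ with

$$w=\mathrm{Proj}_{K_0}(v^{\mathsf T}x_1)=\mathrm{Proj}_{K_0}(\lambda w+h_0),$$

which is impossible. Lemma 1.5 converts this into an unsolvable bounded instance on a space isometric to $H$. ∎

**Remark 2.2-** The hypothesis on $\Sigma_P$ in Theorem 2.2 cannot be omitted. The scheme $x=2\,\mathrm{Proj}_K(x)+h$ has index 2. However, each step $y\mapsto\mathrm{Proj}_K(2y+h)$ in $K$ increases $\|y\|^2/2+\langle h,y\rangle$ by at least its squared length. For bounded $K$, approximate solutions therefore always exist.

We finish with two cases in which the criterion is explicit.

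**Corollary 2.1-** Let $0<p<\delta<\beta$ and $0<\kappa<\xi<\eta$. In (1.1), let $g$ be $\delta$-strongly monotone and $\beta$-Lipschitz, and let $N$ be $\xi$-strongly monotone and $\eta$-Lipschitz. Let $m$ and $S$ have Lipschitz constants $p$ and $\kappa$. Put

$$\Theta=\arccos\frac\delta\beta+\arcsin\frac p\beta+\arccos\frac\xi\eta+\arcsin\frac\kappa\eta.$$

For the scheme (1.2) with $g_0\in(\delta,\beta)$ and $N_0\in(\xi,\eta)$, the numbers $\mu-1$ and $\Theta-\pi/2$ have the same sign. In particular, (1.1) is solvable for all such data if and only if $\Theta<\pi/2$. If $\Theta>\pi/2$, the conclusions of Theorem 2.2 hold, with $K$ bounded.

**Proof-** The vector $h$ can be absorbed into the operators, so the instances are exactly the problems (1.1). Also $A_{55}=1-N_0/g_0<1$, so $\mu(\Sigma_P)<1$.

Take $y\ne0$ satisfying the inequalities of blocks 1 to 4 with $s=1$, and define $u$ by (1.2). Then $u\ne0$, and we normalize $\|u\|=1$. If $\|g_0u+y_1\|=r\in[\delta,\beta]$, the angle between $u$ and $y_5=g_0u+y_1-y_2$ is at most $\arccos(\delta/r)+\arcsin(p/r)$. Because $p<\delta$, this is increasing in $r$ and less than $\pi/2$. The same argument applies to $w=N_0u+y_3+y_4$.

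Thus $y_5$ and $w$ are nonzero, and the angle between them is at most $\Theta<\pi$. This value is attained in a plane. Under strict inequalities in blocks 1 to 4 it is approached but not attained.

The inequality of block 5 reads $\langle y_5,w\rangle\le0$. So $\mu\ge1$ exactly when $\Theta\ge\pi/2$. If $\Theta>\pi/2$, all inequalities can be made strict, and $\mu>1$. Conversely, feasibility at some $s>1$ makes the inequalities of blocks 1 to 4 strict at $s=1$, so $\Theta>\pi/2$. ∎

In the limit $\delta=\beta=1$, $\kappa=0$, the condition becomes $p<\xi/\eta$, as in [10, 17].

The sufficiency part also applies to the problem of [15] with closed values. Its form $b$ is bilinear, since both $b(u,\cdot)$ and $b(-u,\cdot)$ are convex. In the notation of [15], the increment of the whole operator splits into two terms like those of $N$ and $S$, with $\eta\varepsilon$ in place of $\eta$ and $\kappa=\upsilon+\sigma\chi+\alpha(\beta+\gamma)/\rho$. Only their sum enters (1.2), so (1.6) and Remark 2.1 give existence and linear convergence whenever $\Theta<\pi/2$.

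The second case shows that, for linear systems, weighted monotonicity in the sense of Rosen [13] is necessary on each irreducible block.

**Corollary 2.2-** Let $M$ be a real $n\times n$ matrix and $\dim H=\infty$. The system

$$u_i\in K_i,\qquad\Big\langle\sum_jM_{ij}u_j-h_i,\ v-u_i\Big\rangle\ge0\quad\text{for all }v\in K_i,\ i=1,\dots,n,$$

is solvable for all $h_i$ and all nonempty bounded closed convex $K_i\subset H$ if and only if every irreducible diagonal block $B$ of the Frobenius normal form of $M$ admits a positive diagonal matrix $W$ with $WB+B^{\mathsf T}W$ positive semidefinite.

**Proof-** This is the scheme with $A=I-M$ and only projection blocks. If it is always solvable, then $\mu\le1$ by Theorem 2.3. Apply Lemma 1.3(b) to the subscheme of $B$. Irreducibility forces $J$ to be all of it, and the weights give $W$.

Conversely, solve the blocks in triangular order. After multiplication by $W$, each is a monotone linear variational inequality on a bounded set, which is solvable by [7]. ∎
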